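# The 1/z correction for the spin glass with finite connectivity, down to zero temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Ising spin glass with symmetric couplings on an Erdős–Rényi graph of mean connectivity $z$. We prove that its free energy is $f_{SK}(\beta)+\kappa f_1(\beta)/z+o(1/z)$, uniformly in the temperature and including the ground state. Here $\kappa$ is the kurtosis of the couplings and $f_1$ is the coefficient predicted by the replica method. We also prove that $f_1(\beta)$ has a finite and strictly positive limit as $\beta\to\infty$. This establishes the cancellation of divergences supported numerically by Parisi and Tria and by Boschi and Parisi. It also shows that the limits of large connectivity and zero temperature commute at first order. The proof rewrites $f_1$ as the excitation energy of the sitewise product of three replicas, a nonnegative quantity that can be estimated directly.

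## 1 Introduction

The spin glass on a sparse random graph [1] approaches the Sherrington–Kirkpatrick (SK) model when its mean connectivity $z$ grows. Its free energy is given by the Mézard–Parisi formula, recently proved in [2, 3]. That formula involves the overlaps of arbitrarily many replicas, and it does not readily show how fast the SK limit is reached.

De Dominicis and Goldschmidt [4] proposed an expansion in powers of $1/z$. With finitely many steps of replica symmetry breaking (RSB), its first coefficient $f_1(\beta)$ diverges at low temperature, and a computation made directly at zero temperature gives a correction of order $1/\sqrt z$ [5]. Parisi and Tria [6] argued that the divergence disappears with infinitely many steps. Boschi and Parisi [7] computed $f_1$ with full RSB. They cancelled the divergences of order $\beta^3$ and $\beta^2$, gave numerical evidence that the one of order $\beta$ cancels too, and estimated $f_1(\infty)\approx0.13$. They left open whether the limits $z\to\infty$ and $\beta\to\infty$ can be exchanged.

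The rigorous estimates known to us come from the interpolation of Guerra and Toninelli [8]. Dembo, Montanari and Sen [9] used it to compare extremal cuts with the SK ground state, with an error $O(z^{-1/6})$ in the present normalization. For symmetric couplings the same argument gives $O(z^{-1/4})$.

Here we prove that the ground state correction has order exactly $1/z$, and that its coefficient is the zero temperature limit of the replica prediction. The starting point is an integration by parts which turns $f_1$ into
$$\frac{\beta^2}{12N}\,\mathbb E\big\langle H(\sigma^1)-H(\sigma^1\sigma^2\sigma^3)\big\rangle ,$$
where the product of replicas is taken site by site. At low temperature two of the three replicas are almost always close, so their product is a small excitation of the third. Optimality of the ground state then limits the cost of this excitation.

Section 2 contains the statement and the interpolation. In Section 3 we bound the correction uniformly in the temperature. In Section 4 we identify its limit and finish the proof. Two cavity estimates are proved in the appendices.

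## 2 The large $z$ expansion on the Erdős–Rényi graph

### 2.1 The model and the result

Let $\xi$ be a symmetric random variable with $\mathbb E\xi^2=1$ and $\mathbb Ee^{c_0|\xi|}<\infty$ for some $c_0>0$. Put $\kappa=\mathbb E\xi^4$, $\epsilon=z^{-1/2}$ and $T=1/\beta$. Independently for $i<j$, the coupling $J_{ij}$ is a copy of $\epsilon\xi$ with probability $z/N$, and is zero otherwise. For $\sigma\in\{\pm1\}^N$ set
$$H(\sigma)=\sum_{i<j}J_{ij}\sigma_i\sigma_j,\qquad f(z,\beta)=-\lim_{N\to\infty}\frac TN\,\mathbb E\log\sum_\sigma e^{\beta H(\sigma)},$$
and $f(z,\infty)=-\lim N^{-1}\mathbb E\max H$. These limits exist [8, 10]. Gaussian couplings of variance $1/N$ define $f_{SK}(\beta)$ in the same way. We write $P_*=-f_{SK}(\infty)$.

For a nondecreasing, right-continuous, integrable $\gamma:[0,1)\to[0,\infty)$, let
$$\partial_q\Psi=-\tfrac12\big(\partial_h^2\Psi+\gamma(q)(\partial_h\Psi)^2\big),\qquad \Psi(1,h)=T\log2\cosh\beta h,$$
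with $\Psi(1,h)=|h|$ if $\beta=\infty$. The Parisi functional
$$\mathcal P_\beta(\gamma)=\Psi(0,0)-\tfrac12\int_0^1q\gamma(q)\,dq$$
is jointly Lipschitz in $T$ and in $\gamma\in L^1$. For every $\beta\in(0,\infty]$ its minimum over $\gamma\le\beta$ equals $-f_{SK}(\beta)$ [11, 12], and the minimizer $\hat\gamma_\beta$ is unique [13, 14]. Moreover
$$\hat\gamma_\infty(q)>0\quad\text{for all }q>0;\tag{1}$$
see [14] or [15, Proposition 3.2].

For $\beta<\infty$, let $(R_{ll'})$ be the overlap array of the Ruelle cascade with $\mathbb P(R_{12}\le q)=\hat\gamma_\beta(q)/\beta$, and set $R_{ll}=1$. Given $R$, let $(g_1^l)$ and $(g_2^l)$ be independent centred Gaussian sequences with covariance $R$. Define
$$\mathcal C=\lim_{M\to\infty}\frac{\sum_{l\le M}\sinh\beta g_1^l\,\sinh\beta g_2^l}{\sum_{l\le M}\cosh\beta g_1^l\,\cosh\beta g_2^l},\qquad f_1(\beta)=\frac{\beta^3}{24}\,\mathbb E\big(1-4\mathcal C^2+3\mathcal C^4\big).\tag{2}$$
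The moments $\mathbb E\mathcal C^2$ and $\mathbb E\mathcal C^4$ are the averages of $q_{ab}^2$ and $q_{abcd}^2$ over distinct replicas. Thus (2) is the full RSB coefficient of [7], written there as the $n\to0$ limit of
$$\frac{\beta^3}{24}+\frac{\beta^3}{3n}\sum_{a<b}q_{ab}^2-\frac{\beta^3}{2n}\sum_{a<b<c<d}q_{abcd}^2 .$$

**Theorem.** *The limit $f_1(\infty)=\lim_{\beta\to\infty}f_1(\beta)$ exists, and $0<f_1(\infty)<\infty$. Moreover*
$$\lim_{z\to\infty}\ \sup_{0<\beta\le\infty}\big|\,z\big(f(z,\beta)-f_{SK}(\beta)\big)-\kappa f_1(\beta)\big|=0 .$$
*In particular the ground state energy is $-P_*+\kappa f_1(\infty)/z+o(1/z)$.*

### 2.2 The interpolation and its limit systems

Until the last step of the proof, $z$ is large and
$$0<\beta\le z^{3/8},\qquad\text{so that}\quad\epsilon\beta\le z^{-1/8}.$$
Constants $C$ depend only on the law of $\xi$.

For $t\in[0,1]$, let $J_{ij}=J_{ji}$ now be the sum of a Gaussian of variance $(1-t)/N$ and of a Poisson$(tz/N)$ number of copies of $\epsilon\xi$. Set $J_{ii}=0$. At $t=0$ this is the SK model. At $t=1$ it differs from our model by $O(1)$ edges on average. We have
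$$\log\mathbb Ee^{\lambda J_{ij}}\le C\lambda^2/N\qquad(|\lambda|\le c_0/2\epsilon).\tag{3}$$
Gaussian and Poisson integration by parts give the zero-bias identity of Stein's method,
$$N\,\mathbb E[J_{12}\varphi(J_{12})]=\mathbb E\varphi'(J_{12}+\Delta).\tag{4}$$
The independent variable $\Delta$ is zero with probability $1-t$. Otherwise it equals $\epsilon U\xi^*$, where $U$ is uniform on $[0,1]$ and $\xi^*$ has the law of $\xi$ weighted by $\xi^2$. In particular $\Delta$ is symmetric.

By the system $(n,N)$ we mean $n$ spins with these couplings and with Gibbs weight
$$\exp\Big(\beta H+n^{1/3}\sum_{p\ge1}2^{-p}c_p\mathsf G_p\Big).$$
The $\mathsf G_p$ are independent Gaussian fields whose covariance is the $p$-th power of the overlap, and $\mathbf c=(c_p)_{p\ge1}\in[1,2]^{\mathbb N}$. This perturbation is $o(n)$ in expected supremum norm. We call $(N,N)$ the *full* system and $(N-2,N)$ the *bulk*. With $\Phi(n,N)=T\,\mathbb E\log Z$, put
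$$F_N=\Phi(N,N)/N,\qquad D_N=\partial_tF_N,\qquad A_{N,k}=\Phi(N-k+1,N)-\Phi(N-k,N-1).$$
We use $k=0$ and $k=2$. For fixed $z$ and $\beta$, these quantities are bounded uniformly in $N,t,\mathbf c$.

The Efron–Stein inequality gives $\operatorname{Var}\log Z=O(N)$. By [16, §3.2], it follows that for every $p$
$$n^{-1/3}\,\mathbb E\big\langle|\mathsf G_p-\mathbb E\langle\mathsf G_p\rangle|\big\rangle\to0\tag{5}$$
in mean over independent uniform $c_p$.

For replicas $\sigma^1,\sigma^2,\dots$ and a finite set $I$, let $\sigma^I=\prod_{l\in I}\sigma^l$ be the sitewise product. Write
$$u_{ll'}=\frac{1-R_{ll'}}2,\qquad \eta^l=\sigma^l_1\sigma^l_2,\qquad g(v)=Jv,\qquad B(v,v')=\frac{v\cdot Jv'}N,\qquad e(v)=B(v,v).$$
Thus $u_{ll'}$ is the normalized Hamming distance, and $e=2H/N$. The maximum of $e$ over $\{\pm1\}^N$ concentrates, again by Efron–Stein.

Fix $(z,\beta,t)$ and a sequence $(N,\mathbf c)$ along which (5) holds for both systems. Pass to a subsequence along which the following converge:

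- the arrays $(\sigma_i^l,g_i(\sigma^I))$, in law, including for the bulk the fields on the two missing sites;
- the numbers $F_N$, $D_N$, $A_{N,k}$ and $\mathbb E\max e$, to limits $F$, $D$, $A_k$ and $e_*$.

We call the result a *limit system*. In it, $\mathbb E$ includes the Gibbs average. The sites are exchangeable and the fields have bounded second moments. Hence overlaps and $B$ converge, together with their expectations, to the corresponding averages over the sites of the limit array. The *deficit*
$$d(v)=e_*-e(v)$$
is nonnegative whenever $v$ is a $\pm1$-valued sitewise function of replicas.

Since (5) holds in mean, we have the following **averaging principle**: if a bounded quantity $Z_N(\mathbf c)$ has a nonpositive limit in every limit system, then $\limsup_N\mathbb E_{\mathbf c}Z_N\le0$.

### 2.3 The first order and products of replicas

Let $\ell(h)=T\log\cosh\beta h$, and define the effective coupling $h$ by $\tanh\beta h=\langle\sigma_1\sigma_2\rangle$. Adding $s$ to $J_{12}$ replaces $h$ by $h+s$ and changes $T\log Z$ by $\ell(h+s)-\ell(h)$. Therefore
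$$D_N=\frac{N-1}{2N}\,\mathbb E\Big[z\big(\ell(h+\epsilon\xi)-\ell(h)\big)-\tfrac12\ell''(h)\Big].\tag{6}$$
For $k\ge2$, $\ell^{(k)}$ is $\beta^{k-1}$ times a polynomial in $\tau=\tanh\beta h$. This polynomial has the parity of $k$ and vanishes at $\tau=1$. In particular
$$\ell'''=-2\beta^2(\tau-\tau^3),\qquad \ell^{(4)}=-2\beta^3(1-4\tau^2+3\tau^4).$$

In a limit system let $\omega_k=\lim\epsilon^{2k-4}\,\mathbb E\ell^{(2k)}(h)$. Since $\epsilon^{10}\beta^{13}\le z^{-1/8}$, Taylor's formula gives
$$zD=\frac\kappa{48}\,\omega_2+O\Big(\sum_{k=3}^6|\omega_k|+z^{-1/8}\Big).\tag{7}$$

Now apply (4) to $\ell^{(2k-1)}(h)$, and note that
$$(N-1)\,\mathbb E[J_{12}\tau^r]=\mathbb E\langle e(\sigma^{[r]})\rangle,\qquad [r]=\{1,\dots,r\}.$$
The coefficients of the polynomial sum to zero, so $e$ may be replaced by $-d$. Expanding in $\Delta$, we obtain for $2\le k\le6$
$$\omega_k=\beta^2(\epsilon\beta)^{2k-4}\sum_{\substack{r\le2k-1\\ r\text{ odd}}}\alpha_{k,r}\,\mathbb E\,d(\sigma^{[r]})+O\Big(\sum_{j=k+1}^6|\omega_j|+z^{-1/8}\Big),\tag{8}$$
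with numerical coefficients $\alpha_{k,r}$. For $k=2$ the main term is $-48\mathcal E$, where
$$\mathcal E=\frac{\beta^2}{24}\,\mathbb E\big[d(\sigma^{[3]})-d(\sigma^1)\big].\tag{9}$$

### 2.4 Replica symmetry breaking

Let $\zeta$ be the law of $u_{12}$ in a limit system, and set
$$x(a)=\mathbb P(u_{12}\ge a),\qquad y(a)=\beta x(a),\qquad\gamma(q)=y\big((1-q)/2\big).$$
The same quantities for the bulk carry a prime. Let $\mathcal F_n$ be generated by the spins and fields of the first $n$ replicas and of their products.

Integration by parts in $\mathsf G_p$ turns (5) into the Ghirlanda–Guerra identities. Given $\mathcal F_n$, for each $l\le n$,
$$u_{l,n+1}\ \text{ has law }\ \frac1n\Big(\zeta+\sum_{l'\le n,\ l'\ne l}\delta_{u_{ll'}}\Big).\tag{10}$$
The test functions may depend on $J$, since $J$ is independent of $\mathsf G_p$. The identities also hold, with the same $\zeta$, after a fixed $s$ is added to $J_{12}$. Indeed this multiplies Gibbs probabilities by at most $e^{2\beta|s|}$, so $\mathsf G_p$ stays concentrated around the same value.

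We use the following consequences of (10), from [16, Chapter 2] and [17]. The overlaps are nonnegative. The distances are ultrametric. The law of the distance array is determined by $\zeta$ and is weakly continuous in $\zeta$. The classes of the equivalence relation $u<a$ will be called *$a$-clusters*.

**Lemma 1.** *Let $x=x(a)\in(0,1)$.*

*(i) The weights of the $a$-clusters, in order of appearance, are $v_i=W_i\prod_{j<i}(1-W_j)$, with independent $W_j\sim\mathrm{Beta}(1-x,jx)$.*

*(ii) The first members of the successive clusters form an exchangeable array, independent of the partition. Call its law $\mathbf P_a$. On $r$ replicas, $\mathbf P_a$ is $\mathbb P$ conditioned on all their distances being at least $a$. This event has probability $x^{r-1}$.*

*(iii) Under $\mathbf P_a$ the distances satisfy (10), with $\zeta$ conditioned on $[a,1]$.*

*Proof.* By (10), given $\mathcal F_n$, replica $n+1$ joins a cluster containing $k$ earlier replicas with probability $(k-x)/n$. This is the Chinese restaurant rule, which gives (i) [18, Chapter 3] and the probability $x^{r-1}$.

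Fix a partition of $[n]$, and permute the replicas so that the first members of $r$ of its blocks come first. On the event that these $r$ replicas are separated, the conditional probability of the partition given $\mathcal F_r$ is constant. This proves (ii).

Suppose the first $n$ replicas are separated, and let $U\subset[a,1]$. The conditional probability that replica $n+1$ opens a new cluster and has $u_{1,n+1}\in U$ is
$$\frac1n\Big(\zeta(U)+x\sum_{l=2}^n1(u_{1l}\in U)\Big).$$
Division by $x$ gives (iii). ∎

The same rule shows that, for $0<a\le b$ and any $\mathcal F_1$-measurable $Z\ge0$,
$$\mathbb E[Z;\,u_{12}\ge b]=x(b)\,\mathbb EZ,\qquad\mathbb E[Z;\,u_{12}\ge b,\ u_{13}\ge a,\ u_{23}\ge a]=x(a)x(b)\,\mathbb EZ.\tag{11}$$

## 3 Behaviour of the correction at low temperature

In this section $\beta\ge1$. We write $L(a)=\log(e/a)$ and $\bar u=\max(u,T^2)$.

### 3.1 The overlap distribution near one

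The next two lemmas hold for both the full system and the bulk.

**Lemma 2.** *Let $T^2\le a\le b\le1$. Almost surely, if $v,v'$ take values in $\{0,\pm1\}$ and their supports have densities at most $a$ and $b$, then*
$$|B(v,v')|\le Ca^{1/2}\,b\,L(b).$$

*Proof.* At finite $N$ we may apply (3) with $\lambda=a^{-1/2}\le\beta$. It gives $\mathbb E\exp(\pm\lambda\,v\cdot Jv')\le e^{CbN}$. There are at most $e^{CbL(b)N}$ pairs $(v,v')$. Apply Markov's inequality and take a union bound over these pairs and over dyadic $a,b$. ∎

**Lemma 3.** *For $0<a\le1$ we have $y(a)\le Ca^{-1/2}L(a)$.*

Up to the logarithm, this is the upper bound suggested by Pankov's scaling $1-q\sim y^{-2}$ for the SK model [19]. For the endpoint of the SK Parisi measure that scaling is proved in [15].

*Proof.* Let $v=(\sigma^1-\sigma^2)/2$, and let $w=w(u_{12})\ge0$ be continuous. The subscript $s$ will mean that $s$ has been added to $J_{12}$. Since $\eta^1=\eta^2=v_1v_2$ whenever $v_1v_2\ne0$,
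$$\partial_s\langle wv_1v_2\rangle_s=2\beta\big\langle w\,(v_1^2v_2^2-v_1v_2\eta^3)\big\rangle_s .$$
The integrand is nonnegative, so this is at least $e^{-6\beta|s|}$ times its value at $s=0$. Use (4), the bound $\mathbb Ee^{-6\beta|\Delta|}\ge1/2$ and the symmetry between sites. In the limit,
$$\mathbb E[wB(v,v)]\ge\beta\,\mathbb E\big[w\,\big(u_{12}^2-(u_{13}-u_{23})^2\big)\big].$$

Given $u_{12}=a>0$, each of the events $u_{13}<a$ and $u_{23}<a$ has probability $(1-x(a))/2$. Outside these events $u_{13}=u_{23}$, by ultrametricity. The right side is therefore at least $\mathbb E[w\,u_{12}^2\,y(u_{12})]$.

Since $w$ is arbitrary, Lemma 2 gives the claim for $\zeta$-almost every $a\ge T^2$. For any other $a\ge T^2$ with $x(a)>0$, choose such points $a_j\ge a$ with $x(a_j)\to x(a)$. For $a<T^2$ use $y\le\beta$. ∎

### 3.2 The entropy and the local fields

**Lemma 4.** *Both $\mathbb E\,d(\sigma^1)$ and $F-e_*/2$ lie in $[0,\,CT^3\log^3(e\beta)]$.*

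*Proof.* Let $S_N$ be the mean Gibbs entropy per spin. Then
$$\tfrac12e_*-o(1)\le F_N=\tfrac12\mathbb E\langle e\rangle+TS_N+o(1).$$
It suffices to show that $\limsup S_N\le CT^2\log^3(e\beta)$.

Take $a=C'T^2\log^2(e\beta)$, with $C'$ so large that Lemma 3 gives $x(a)<1$. We may assume $a<1/2$, since otherwise the claim is trivial. The $a$-cluster of $\sigma^1$ has positive weight. So, for any $\delta>0$ and for large $M$ and $N$, the replica $\sigma^1$ is within distance $a$ of one of $\sigma^2,\dots,\sigma^M$ with probability at least $1-\delta$.

The entropy of $\sigma^1$ given the disorder and these other replicas is $NS_N$. Hence
$$NS_N\le\log(2M)+NaL(a)+\delta N\log2 .$$
Let $N\to\infty$ and then $\delta\to0$. ∎

**Lemma 5.** *Let $\Theta_l^4$ be the average of $g_i(\sigma^l)^4$ over the sites of the limit array. Then $\mathbb E\Theta_l^4\le C$.*

The proof, which uses Lemmas 1 and 3, is in Appendix A.

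### 3.3 Absence of divergences

Let $\Omega_a=\{u_{12},u_{13},u_{23}\ge a\}$.

**Proposition 6.** *For odd $r\le11$ and $0<a\le1$,*
$$\mathbb E\,d(\sigma^{[r]})\le CT^{3/2}\log^2(e\beta),\tag{12}$$
$$\beta^2\,\mathbb E\big[d(\sigma^{[3]});\,\Omega_a^c\big]\le C\,\bar a^{1/10}.\tag{13}$$

*Proof.* Flip $\sigma^l$ on a set of density at most $u$, and let $v$ be the restriction of $\sigma^l$ to that set. Hölder's inequality and Lemma 2 give
$$d(\sigma^l-2v)=d(\sigma^l)+4B(v,\sigma^l)-4B(v,v)\le d(\sigma^l)+C(1+\Theta_l)\,\bar u^{3/4}.\tag{14}$$

*Proof of (12).* The case $r=1$ follows from Lemma 4. For $r\ge3$, take the shortest side of each triangle of replicas in $[r]$, and let $U$ be the largest of these lengths. Repeatedly choose three of the remaining replicas and remove the closest pair, until one replica $\sigma^l$ is left. Then $\sigma^{[r]}$ differs from $\sigma^l$ on a set of density at most $rU$.

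If $U\ge b$ there are at least three $b$-clusters, so every replica belongs to a $b$-separated triple. By (11) and Lemmas 3 and 5, for each fixed $l$,
$$\mathbb E[1+\Theta_l;\,U\ge b]\le CT^2b^{-1}L(b)^2.$$
Sum (14) over the dyadic values of $\bar U\ge T^2$ and use Lemma 4. This gives (12).

*Proof of (13).* Let $u$ and $u'$ be the shortest and longest sides of the triangle, and label it so that $u=u_{12}$. Put
$$m=\tfrac12(\sigma^1+\sigma^2),\quad v'=\tfrac12(\sigma^1-\sigma^2),\quad v=\sigma^3\,1(\sigma^1\ne\sigma^2),\quad v''=m\,1(\sigma^3\ne\sigma^1).$$
Then $\sigma^{[3]}=\sigma^3-2v$ and $\sigma^3=m+v-2v''$. The equality in (14) becomes
$$d(\sigma^{[3]})=d(\sigma^3)+4B(v,m)-8B(v,v'').$$

The majority $m+v$ of the three replicas is a spin configuration, so $e(m+v)\le e_*$. Also $e(m)+e(v')=\frac12(e(\sigma^1)+e(\sigma^2))$. Hence
$$4B(v,m)\le d(\sigma^1)+d(\sigma^2)+2e(v')-2e(v).$$
The supports of $v$ and $v'$ have density $u$, and that of $v''$ has density at most $u'$. By Lemma 2,
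$$d(\sigma^{[3]})\le\sum_{l\le3}d(\sigma^l)+C\,\bar u^{1/2}\,\bar u'L(\bar u').$$
The smaller of this error term and the one in (14) is at most their geometric mean. With $\Theta=1+\Theta_1+\Theta_2+\Theta_3$ we get
$$0\le d(\sigma^{[3]})\le\sum_{l\le3}d(\sigma^l)+C\,\Theta\,\bar u^{5/8}\,(\bar u')^{1/2}L(\bar u').\tag{15}$$

For $0\le k\le n$, consider the event $4^{-n-1}<\bar u\le4^{-n}$, $4^{-k-1}<\bar u'\le4^{-k}$. In an ultrametric triangle every vertex lies on a longest side. So (11) and Lemmas 3 and 5 bound the expectation of $\beta^2\Theta$ on this event by $C2^{n+k}(n+1)^2$. If $4^{-n-1}<T^2$, we drop the constraint on $u$ and use $1\le2^{n+1}T$; the same applies to $u'$.

After summation over $k$, scale $n$ therefore contributes at most $C(n+1)^42^{-n/4}$ to $\beta^2$ times the mean of the last term of (15). On $\Omega_a^c$ only the scales with $4^{-n-1}<\bar a$ occur, and their sum is $O(\bar a^{1/10})$. The remaining terms contribute $O(T\log^3(e\beta))$ by Lemma 4. ∎

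Insert (12) in (8) and work downwards from $k=6$. Since $\beta^{1/2}(\epsilon\beta)^2\le z^{-1/16}$, we get $\omega_k=O(z^{-1/20})$ for $3\le k\le6$. Then (7), (8), (9) and (13) give
$$zD=-\kappa\mathcal E+O(z^{-1/20}),\qquad 24\,\mathcal E=\beta^2\,\mathbb E\big[d(\sigma^{[3]});\,\Omega_a\big]+O(\bar a^{1/10}).\tag{16}$$

The event $\Omega_1$ is empty, so $|\mathcal E|\le C$. For $\beta\le1$ the bounds on the $\omega_k$ are immediate. Thus every limit system satisfies
$$|zD|\le C,\qquad zD=\kappa\,\omega_2/48+O(z^{-1/20}).\tag{17}$$

## 4 The coefficient at $T=0$ and conclusions

### 4.1 Identification of the order parameter

We use the cavity scheme of Aizenman, Sims and Starr [20].

**Lemma 7.** *Every limit system satisfies*
$$|F+f_{SK}(\beta)|\le Cz^{-1/8},\qquad A_0\ge\mathcal P_\beta(\gamma)-Cz^{-1/8},\qquad A_2\ge\mathcal P_\beta(\gamma')-Cz^{-1/8}.$$

*Proof.* Consider
$$\Xi(v,w)=T\,\mathbb E\log\Big\langle\exp\beta\sum_\alpha J_\alpha\chi_\alpha\Big\rangle,$$
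where the $\chi_\alpha$ are $\pm1$-valued observables. The $J_\alpha$ are fresh i.i.d. couplings of the type above, with Gaussian and Poisson variances $v/M$ and $w/M$ for some $M$.

As in (6), $\partial_v\Xi$ and $\partial_w\Xi$ are $M^{-1}$ times sums of the terms $\frac12\mathbb E\ell''(h_\alpha)$ and $z\,\mathbb E[\ell(h_\alpha+\epsilon\xi)-\ell(h_\alpha)]$ respectively. Since $|\ell'''|\le2\beta\ell''$, we have $|\partial_w\Xi-\partial_v\Xi|\le\theta\,\partial_v\Xi$ with $\theta=Cz^{-1/8}$. Hence
$$\Xi(1-\theta,0)\le\Xi(1-t,t)\le\Xi(1+\theta,0).\tag{18}$$
The SK free energy is Lipschitz in the coupling strength, so the first claim follows.

Adding one spin changes the covariance of the perturbation by $O(N^{-1/3})$. With $\langle\cdot\rangle$ referring to the system $(N-k,N)$, it follows that
$$A_{N,k}=T\,\mathbb E\log\Big\langle2\cosh\beta\sum_jJ_{0j}\sigma_j\Big\rangle-T\,\mathbb E\log\Big\langle\exp\beta\sum_{i<j}\tilde J_{ij}\sigma_i\sigma_j\Big\rangle+o(1).$$
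Here $\tilde J$ is defined like $J$, with $N(N-1)$ in place of $N$.

By (18), we get a lower bound by using Gaussian couplings multiplied by $\lambda=\sqrt{1-\theta}$ in the first term and by $\sqrt{1+\theta}$ in the second. Under (10) these Gaussian terms converge to the two terms of the Parisi functional [16, §3.5]. The second limit is $\frac12(1+\theta)\int q\gamma$. The first is $\Psi(0,0)$ for the terminal condition $T\log2\cosh\beta\lambda h$.

That value is convex in $\lambda$ and lies between $T\log2$ and $T\log2+\lambda+\frac12\lambda^2\int\gamma$. Lemma 3 gives $\int\gamma\le C$. Replacing both factors by one therefore costs $O(\theta)$. ∎

Put $X=A_0+A_2+2f_{SK}(\beta)+2Cz^{-1/8}\ge0$, with the constant of Lemma 7, and define $X_N$ likewise. The sums of $A_{N,k}$ over $N$ telescope. So (18) gives, for every $t$,
$$\limsup_{M\to\infty}\frac1M\sum_{N=3}^M\mathbb E_{\mathbf c}X_N\le Cz^{-1/8}.\tag{19}$$

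Call a sequence of limit systems *optimal at $\beta_0\in(0,\infty]$* if $z\to\infty$, $\beta\to\beta_0$ and $X\to0$. The values of $t$ are arbitrary. Such sequences exist, by (19) and the averaging principle.

Lemma 3 and monotonicity make the order parameters relatively compact in $L^1$. By Lemma 7 and the uniqueness of the minimizer, every optimal sequence satisfies
$$\gamma\to\hat\gamma_{\beta_0},\qquad\gamma'\to\hat\gamma_{\beta_0}.\tag{20}$$
The convergence holds in $L^1$ and at every continuity point.

### 4.2 Convergence and positivity of the coefficient

Let $\hat y(a)=\hat\gamma_\infty(1-2a)$. The next lemma is proved in Appendix B.

**Lemma 8.** *Consider a sequence that is optimal at $\beta_0$.*

*(i) If $\beta_0<\infty$, then $\omega_2\to-48f_1(\beta_0)$.*

*(ii) If $\beta_0=\infty$ and $b\in(0,1/4]$ is a continuity point of $\hat y$, then the law of $(u_{ll'},\sigma_1^l,\sigma_2^l)_{l,l'\le4}$ under $\mathbf P_b$ converges.*

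**Proposition 9.** *There is a constant $\mathcal E_*\in(0,\infty)$ such that $\mathcal E\to\mathcal E_*$ along every sequence that is optimal at $\infty$.*

*Proof of convergence.* Two optimal sequences can be interleaved, so it is enough to prove convergence along each one. Lemmas 4 and 7 give $e_*\to2P_*$.

Choose continuity points $b<a\le1/4$ of $\hat y$, such that $a$ is not an atom of any $\zeta$ in the sequence. Put
$$Z=\eta^1\eta^2\eta^3\,(\eta^1+\eta^2+\eta^3-3\eta^4)\,1_{\Omega_a}.$$
Write $\mathbb E_s$ for the limit expectation with $s$ added to $J_{12}$. By (4), $\mathbb E[e(\sigma^{[3]});\Omega_a]$ is the average of $\beta\,\mathbb E_sZ$ over $s=\Delta$.

Apply (10) under $\mathbb E_s$. Given the first three replicas, on $\Omega_a$ the fourth joins each of their $b$-clusters with probability $(1-x(b))/3$. Therefore
$$\mathbb E_sZ=\mathbb E_s[Z;\,u_{14},u_{24},u_{34}\ge b]+3\sum_{l\le3}\mathbb E_s\big[\eta^1\eta^2\eta^3(\eta^l-\eta^4);\,\Omega_a,\ u_{l4}<b\big].$$

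On four replicas, the density of $\mathbb E_s$ with respect to $\mathbb E$ lies between $e^{-8\beta|s|}$ and $e^{8\beta|s|}$. By Lemma 1, the first term equals
$$x(b)^3\big(\mathbf E_bZ+O(e^{8\beta|s|}-1)\big).$$
Given the distances, $\mathbb P(\eta^l\ne\eta^4)\le2u_{l4}$. So the second term is bounded in absolute value by
$$Ce^{8\beta|s|}\,x(a)^2\,\mathbb E[u_{12};\,u_{12}<b]\le Ce^{8\beta|s|}\,x(a)^2\,Tb^{1/2}L(b),$$
where we used Lemma 3. Since $\mathbb Ee^{8\beta|\Delta|}\to1$, formula (16) becomes
$$24\,\mathcal E=2P_*\,\hat y(a)^2-\hat y(b)^3\,\mathbf E_bZ+O\big(a^{1/10}+\hat y(a)^2b^{1/2}L(b)\big)+o(1).$$

By Lemma 8(ii), $\mathbf E_bZ$ converges, because the limiting distances have no atom at $a$. The oscillation of $\mathcal E$ along the sequence is thus bounded by the error term. Let $b\to0$ and then $a\to0$.

*Proof of positivity.* We show that a product of three nearly orthogonal replicas has energy near zero. Fix $M$. For configurations $\sigma^1,\dots,\sigma^M$ put $\bar\eta_{ij}=M^{-1}\sum_l\sigma_i^l\sigma_j^l$.

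Use (3) with $\lambda=M^2\bar\eta_{ij}^3$, Markov's inequality and a union bound over the $2^{MN}$ choices. With probability tending to one, all choices satisfy
$$\frac1{M^3}\sum_{l_1,l_2,l_3}e(\sigma^{l_1}\sigma^{l_2}\sigma^{l_3})=\frac2N\sum_{i<j}J_{ij}\bar\eta_{ij}^3\le\frac{CM^2}{N^2}\sum_{i<j}\bar\eta_{ij}^6+\frac2M .$$

Pass to the limit system and average under $\mathbf P_a$, now with $a=(1-r)/2$ for a small $r>0$. The signs $\eta^l$ are exchangeable, and $\mathbf E_a\eta^1\eta^2=\mathbf E_aR_{12}^2\le r^2$. De Finetti's theorem gives $\mathbf E_a\bar\eta_{12}^6\le C(r^2+M^{-3})$. Terms with a repeated index contribute $O(1/M)$, by Lemma 2. Hence
$$\mathbf E_a\,e(\sigma^{[3]})\le C(M^2r^2+M^{-1}).$$

Choose $M$, and then a continuity point $r>0$ of $\hat\gamma_\infty$, so that this is at most $P_*$. Deficits are nonnegative, and $\beta^2\mathbb E\,d(\sigma^1)\to0$. So (9) and (1) give
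$$24\,\mathcal E_*\ge P_*\,\hat\gamma_\infty(r)^2>0 .\qquad∎$$

### 4.3 Proof of the theorem

Define provisionally $f_1(\infty)=\mathcal E_*$. By (16), (17), Lemma 8(i) and Proposition 9, we have $zD\to-\kappa f_1(\beta_0)$ along every sequence that is optimal at $\beta_0$.

Let $z_j\to\infty$ and $\beta_j\to\beta_0\in(0,\infty]$, with $\beta_j\le z_j^{3/8}$. For each $\delta>0$ there is $K$ such that, for $j\ge K$ and all $t$, every limit system at $(z_j,\beta_j,t)$ satisfies
$$|z_jD+\kappa f_1(\beta_0)|\le\delta+KX.$$
Indeed, the left side is bounded by (17). Counterexamples with $K\to\infty$ would therefore have $X\to0$ and form an optimal sequence, which is impossible.

Apply the averaging principle, average over $N$, integrate over $t$ and use (19). Since $\int_0^1D_N\,dt\to f_{SK}(\beta_j)-f(z_j,\beta_j)$, we obtain
$$\big|z_j\big(f(z_j,\beta_j)-f_{SK}(\beta_j)\big)-\kappa f_1(\beta_0)\big|\le\delta+CKz_j^{-1/8}.$$
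Thus
$$z_j\big(f(z_j,\beta_j)-f_{SK}(\beta_j)\big)\to\kappa f_1(\beta_0).\tag{21}$$

In particular (21) holds at each fixed finite $\beta$. Given finite $\beta_j\to\beta_0$, we can choose $z_j$ so large that the left side of (21) is $\kappa f_1(\beta_j)+o(1)$. Hence $f_1(\beta_j)\to f_1(\beta_0)$. This proves that $f_1$ is continuous and that $\lim_{\beta\to\infty}f_1(\beta)=\mathcal E_*\in(0,\infty)$.

For $\beta\ge z^{3/8}$, use monotonicity in $\beta$ and Lemma 4 at $t=1$ and $t=0$. They give
$$|f(z,\beta)-f(z,z^{3/8})|+|f_{SK}(\beta)-f_{SK}(z^{3/8})|\le Cz^{-9/8}\log^3z=o(1/z).$$
So (21) holds without any restriction on $\beta_j$, including $\beta_j=\infty$.

Finally, (2) and (6) show that $f_1(\beta)$ and $z(f(z,\beta)-f_{SK}(\beta))$ are both $O(\beta^3)$, which covers $\beta_j\to0$. Compactness of $[0,\infty]$ gives the uniform statement. ∎

### 4.4 Conclusions

For $\xi=\pm1$, the largest number of edges that can be satisfied simultaneously is half the number of edges plus $\frac12\sqrt z\max H$. The theorem therefore gives three terms of the limiting optimum per variable of random Max-2-XORSAT:
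$$\frac z4+\frac{P_*}2\sqrt z-\frac{f_1(\infty)}{2\sqrt z}+o(z^{-1/2}).$$
For Gaussian $\xi$, the $1/z$ correction to the ground state energy is three times the one for $\xi=\pm1$.

The divergence of $f_1$ and the $1/\sqrt z$ correction to the energy, both found with finite RSB, are absent in the true model. We have not evaluated $f_1(\infty)$ numerically. Random regular graphs, external fields and higher orders of the expansion are not treated here.

## Appendix A. Estimates on the cavity fields

Take the bulk on the sites $3,\dots,N$. For a bulk configuration $\rho$, let $g=(g_1,g_2)$ with $g_i=\sum_{j\ge3}J_{ij}\rho_j$, and put $|g|=|g_1|+|g_2|$. In a limit system, de Finetti's theorem shows that the bulk replicas $(\rho^l,g^l)$ are sampled from a random measure $G'$. We write $\langle\cdot\rangle'$ for its average.

The replicas of the full system are sampled from the measure proportional to
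$$e^{\beta\,\varsigma\cdot g}\,G'(d\rho,dg),\qquad\varsigma=(\sigma_1,\sigma_2)\in\{\pm1\}^2.\tag{22}$$
This is the usual cavity representation. It holds because $J_{12}\to0$ in probability and the covariances of the two perturbations differ by $O(N^{-1/3})$. To pass to the limit, approximate Gibbs averages by averages over finitely many replicas; by (3) this approximation is uniform in $N$.

The couplings defining $g$ are independent of the bulk. So, given all the bulk distances, (3) yields
$$\mathbb Ee^{\lambda|g^l-g^{l'}|}\le4e^{C\lambda^2u_{ll'}},\qquad\mathbb Ee^{\lambda|g^l|}\le4e^{C\lambda^2}\qquad(0\le\lambda\le c_0/4\epsilon).\tag{23}$$

We now chain along the clusters, using fractional moments. Let $\beta\ge1$, and put
$$\mathcal T(Y)=T\log\langle e^{\beta Y}\rangle'.$$
This functional is convex and increasing. Fix $\vartheta\in(1/2,1]$ and set $a_n=\vartheta4^{-n}$. By Lemma 3 we can choose $C_1\ge1$ with $2y'(a_n)\le C_1n2^n$ for all $n\ge1$.

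Let $\beta_n=\min(\beta,C_1n2^n)$, and let $n_*$ be the first $n\ge1$ with $\beta_n=\beta$. For $n<n_*$, let $g^{(n)}$ be the field of the first replica in the $a_n$-cluster of $\rho$. Put $g^{(n_*)}=g$. There is only one $a_0$-cluster, so $g^{(0)}=g^1$.

**Lemma 10.** *For $0\le m<n_*$ and $0\le\lambda\le z^{1/10}$,*
$$\mathbb E\exp\mathcal T\big(\lambda|g-g^{(m)}|\big)\le12\exp\big(C\lambda^22^{-m/2}\big).$$
*Consequently $\mathbb E\exp\mathcal T(4|g|)\le C$.*

*Proof.* Let $\lambda_n=\lambda n(n+1)$ and $Y_n=\lambda_n|g^{(n)}-g^{(n-1)}|$. For $n<n_*$ the function $Y_n$ is constant on each $a_n$-cluster. If these clusters have weights $v_i$ and values $Y_{n,i}$, then with $p=\beta_n/\beta\le1$,
$$e^{\beta_n\mathcal T(Y_n)}\le\sum_iv_i^{\,p}\,e^{\beta_nY_{n,i}}.$$
Here $x=x'(a_n)\le p/2$, so Lemma 1(i) gives
$$\mathbb E\sum_iv_i^{\,p}=\mathbb EW_1^{p-1}=\frac{\Gamma(p-x)}{\Gamma(p)\Gamma(1-x)}\le3 .$$
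If $x=0$ there is a single cluster and this bound is trivial.

The weights and the indices of the representatives are functions of the distances. Since $\epsilon\beta\lambda_{n_*}\to0$, we may apply (23). Thus
$$\mathbb Ee^{\beta_n\mathcal T(Y_n)}\le12\exp(C\beta_n^2\lambda_n^24^{-n}).$$
For $n=n_*$ the same bound follows directly from (23). Jensen's inequality then gives
$$\log\mathbb Ee^{\mathcal T(Y_n)}\le\log12+C\lambda^2n^52^{-n}.$$

Finally, $\lambda|g-g^{(m)}|\le\sum_{m<n\le n_*}Y_n/(n(n+1))$, and $Y\mapsto\log\mathbb Ee^{\mathcal T(Y)}$ is convex. This proves the first claim. The second follows from the case $m=0$, from (23) and from the Cauchy–Schwarz inequality. ∎

*Proof of Lemma 5.* By (22), the Gibbs probability of $\{|g|>r\}$ in the full system is at most
$$\min\big(1,e^{\beta(\mathcal T(2|g|)-r)}\big)\le e^{\mathcal T(2|g|)-r}.$$
Hence $\mathbb P(|g_1(\sigma^1)|>r)\le Ce^{-r}$. The symmetry between sites finishes the proof. ∎

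## Appendix B. Details of the limit of the replica laws

We prove Lemma 8. Given the bulk distances, the characteristic function of $(g^1,\dots,g^M)$ at a fixed argument is within $O(\epsilon^2)$ of that of two independent Gaussian vectors with covariance $R$. Thus, whenever the distances converge in law, the fields converge jointly with them to these conditional Gaussians.

**Finite $\beta_0$.** By (20), the bulk overlaps converge to the array used in (2). By (22), the limit of $\mathbb E\langle\sigma_1\sigma_2\rangle^k$ is the $k$-th moment of
$$\frac{\langle\sinh\beta g_1\sinh\beta g_2\rangle'}{\langle\cosh\beta g_1\cosh\beta g_2\rangle'}.$$
The denominator is at least one and the ratio lies in $[-1,1]$. By (23), replacing both averages by averages over $M$ replicas costs $O(M^{-1/2})$, uniformly along the sequence. These moments therefore converge to $\mathbb E\mathcal C^k$. This proves (i).

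**Infinite $\beta_0$.** Let $a<1/2$ be a continuity point of $\hat y$. By (1) and (20), both $y(a)$ and $y'(a)$ tend to $\hat y(a)\in(0,\infty)$. Lemma 1(i) then gives, for both systems and jointly in law,
$$T\log v_i\to-\sum_{j<i}\frac{\mathsf e_j}{j\,\hat y(a)},\qquad T\log\sum_{i>K}v_i\to-\sum_{j\le K}\frac{\mathsf e_j}{j\,\hat y(a)},\tag{24}$$
where the $\mathsf e_j$ are independent standard exponentials. The second limit tends to $-\infty$ as $K\to\infty$.

Let $Q_1,Q_2,\dots$ be the $b$-clusters of the bulk, in order of appearance. Their mutual distances are well defined, by ultrametricity. Put
$$V(i,\varsigma)=T\log\big\langle1_{Q_i}\,e^{\beta\varsigma\cdot g}\big\rangle'.$$
Choose $\vartheta$ so that all $a_m$, $m\ge1$, are continuity points of $\hat y$. For $a_m<b$, define $V_m$ in the same way with $g^{(m)}$ in place of $g$.

*Step 1: late clusters are negligible.* For any set $Q$, the Cauchy–Schwarz inequality gives
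$$T\log\big\langle1_Q\,e^{\beta|g|}\big\rangle'\le\tfrac12T\log G'(Q)+\tfrac12\mathcal T(2|g|).\tag{25}$$
The last term is tight by Lemma 10. The same holds with $g^{(m)}$ in place of $g$, by convexity. Take for $Q$ the union of all clusters after the first $K$, at a fixed scale. By (24), the left side tends to $-\infty$ in probability when we pass to the limit along the sequence and then let $K\to\infty$.

*Step 2: convergence of $V_m$.* Fix $m$. By Lemma 1(ii), the weights of the $a_m$-clusters are independent of their first members. The distances between these members converge by Lemma 1(iii) and (20), and their limits have no atom at $b$. Their fields $g^j$ become Gaussian, and the numbers $T\log v_j$ converge to the limits $E_j$ in (24). By Step 1,
$$V_m(i,\varsigma)\to\max_{j\in Q_i}\,(E_j+\varsigma\cdot g^j).\tag{26}$$
The convergence is in law, jointly over finitely many $i$, over $\varsigma$, and with the distances between the $Q_i$.

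Inside $Q_i$ the overlaps are ultrametric and at least $1/2$. So the matrix $R-\frac12=\int_{1/2}^11(R>q)\,dq$ is positive semidefinite there. The limiting fields in $Q_i$ thus contain a common independent Gaussian vector with covariance $\frac12\mathrm{Id}$. It follows that, for $\varsigma\ne\varsigma'$, the difference of the two limits in (26) has a density bounded by an absolute constant.

*Step 3: convergence of $V$.* The function
$$s\mapsto T\log\big\langle1_{Q_i}\exp\beta\varsigma\cdot\big(g+s(g^{(m)}-g)\big)\big\rangle'$$
is convex. Compare its values at $0$, $1$ and $\pm\lambda$, where $\lambda=2^{m/4}$. This gives
$$|V_m(i,\varsigma)-V(i,\varsigma)|\le\lambda^{-1}\Big[\tfrac12\mathcal T(2|g|)+\tfrac12\mathcal T\big(2\lambda|g-g^{(m)}|\big)-V(i,\varsigma)\Big].$$
By Cauchy–Schwarz, $V(i,\varsigma)\ge2T\log G'(Q_i)-\mathcal T(|g|)$. Lemma 10 and (24) show that the bracket is asymptotically tight, uniformly in $m$.

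Hence $V$ converges in law, jointly with the distances between the $Q_i$. By the density bound of Step 2, in the limit $V(i,\varsigma)\ne V(i,\varsigma')$ almost surely for $\varsigma\ne\varsigma'$.

*Step 4: the full system.* By (22), $T$ times the logarithm of the full weight of $Q_i$ equals $\max_\varsigma V(i,\varsigma)+O(T)$, up to a constant common to all $i$.

Apply (24) to the full system. With probability tending to one, the first four $b$-clusters to appear are the four heaviest, in decreasing order. The gaps between the five largest values of $T\log v_i$ stay away from zero in probability. By Step 1, these clusters are among $Q_1,\dots,Q_K$ with probability close to one when $K$ is large.

The first replica to fall in $Q_i$ has the law (22) conditioned on $Q_i$. By Step 3, with probability tending to one its spins $\varsigma$ maximize $V(i,\cdot)$.

Up to an error that vanishes as $K\to\infty$, the distances and spins of these four replicas are therefore a function of $(V(i,\varsigma))_{i\le K}$ and of the distances between $Q_1,\dots,Q_K$. This function is continuous away from ties, and ties have been excluded. By Lemma 1(ii), the four replicas have law $\mathbf P_b$. This proves (ii). ∎
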